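# Rate-Optimal Coupling of Particle Filters for Parameter Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle marginal Metropolis–Hastings needs order $T$ particles for $T$ observations, so that an effective sample costs order $T^2$. Coupling the filters run at the current and proposed parameters is known empirically to lower this cost. We determine how far it can be lowered, for bootstrap filters with multinomial resampling, in smooth models with contracting dynamics on a bounded state space. First, we introduce a damped form of index-coupled resampling, which has linear cost and uses no transition densities. With $N$ of order $\sqrt T$ particles, the resulting exact sampler matches the inefficiency of Metropolis–Hastings with the true likelihood up to a constant factor, in every state dimension. The factor tends to one when $N/\sqrt T\to\infty$. Second, we show that no coupling and no parameter proposal can improve this rate. For regular, non-degenerate posteriors, the smallest achievable inefficiency is of order $1+T/N^2$. The optimal cost of an effective sample at stationarity is therefore of order $T^{3/2}$.

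## 1 Introduction

Consider a state space model whose latent process is available through a simulator,
$$x_0=x_\star,\qquad x_t=F_t(x_{t-1},U_t,\theta),\qquad t\in1:T.$$
The states lie in $\mathbb X\subset\mathbb R^{d_x}$, the parameter lies in $\Theta\subset\mathbb R^{d_\theta}$, and the $U_t$ are independent with law $\varphi$. A random initial state can be included in $F_1$. The observations $y_{1:T}$ are fixed. We write $g_t(x,\theta)=g(y_t|x,\theta)$ for the measurement density, with $g_0=1$. The likelihood is $Z(\theta)$ and the posterior is $\pi(d\theta)$.

The bootstrap particle filter (Gordon et al., 1993) starts $N$ particles at $x_\star$. At step $t$ it draws pairs $z_t^k=(a_t^k,U_t^k)$, $k\in1:N$, independently from $p_t=w_{t-1}\otimes\varphi$, where $w_{t-1}^i\propto g_{t-1}(x_{t-1}^i,\theta)$. It then sets $x_t^k=F_t(x_{t-1}^{a_t^k},U_t^k,\theta)$. Let $\xi$ collect all the $z_t^k$, and let $m_\theta$ be its law. The estimator $\hat Z=\prod_{t=1}^TN^{-1}\sum_kg_t(x_t^k,\theta)$ is unbiased. Substituting it for $Z(\theta)$ in a Metropolis–Hastings (MH) algorithm gives an exact sampler (Andrieu et al., 2010). This sampler requires $N$ to be proportional to $T$ (Bérard et al., 2014; Doucet et al., 2015).

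Jacob, Lindsten and Schön (2016) proposed to generate the new filter conditionally on the current one, by means of coupled resampling schemes. They proved that the sampler remains exact, and observed that it works with fewer particles. In a five-dimensional model, their cheapest scheme, index-coupled resampling, outperformed sorting along a Hilbert curve. Their work raises two questions. Does coupling change the order of the cost in $T$? How much could be gained from a better coupling, for instance one based on optimal transport?

We answer both questions for the class of models in Assumption 1. A small modification of index-coupled resampling brings the cost down to $T^{3/2}$, whatever the dimension. Under a non-degeneracy condition, no coupling achieves a smaller exponent, even if computing the coupling is free. To our knowledge, no subquadratic bound on the cost of an effective sample has been published for a correlated particle marginal MH algorithm with dependent latent states. The rate suggested by experiments with Hilbert sorting is $T^{1+d_x/(d_x+1)}$ (Deligiannidis et al., 2018).

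Section 2 defines the coupling and reviews earlier work. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Coupled resampling with damping

### 2.1 Couplings and correlated chains

Write $W=\hat Z/Z(\theta)$ and $\bar m_\theta(d\xi)=W\,m_\theta(d\xi)$. By a *coupling* we mean any measurable family of laws $Q_{\theta,\tilde\theta}(d\xi,d\tilde\xi)$ with marginals $m_\theta$ and $m_{\tilde\theta}$, such that exchanging $\theta$ and $\tilde\theta$ exchanges $\xi$ and $\tilde\xi$. This is the detailed balance condition of Jacob et al. (2016, Appendix B).

From $(\theta,\xi)$, the correlated algorithm proposes $\tilde\theta\sim q(\cdot|\theta)$ and draws $\tilde\xi$ from $Q_{\theta,\tilde\theta}$ conditionally on $\xi$. It accepts with probability
$$\min\left(1,\frac{\pi(\tilde\theta)\,q(\theta|\tilde\theta)\,\tilde W}{\pi(\theta)\,q(\tilde\theta|\theta)\,W}\right),$$
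in which the unknown likelihoods cancel. Its kernel $P$ is reversible with respect to $\bar\pi(d\theta,d\xi)=\pi(d\theta)\bar m_\theta(d\xi)$. We write $P_{\rm ex}$ for the MH kernel with the same proposal and the true likelihood.

Test functions $f(\theta)$ are standardized to have posterior mean zero and variance one. For a stationary chain, define the *inefficiency*
$$\tau(f,P)=1+\lim_{n\to\infty}n\,\mathbb V\Big(\frac1n\sum_{i=1}^nf(\theta^{(i)})\Big)\in[1,\infty].$$
This is one plus the integrated autocorrelation time. The cost of an effective sample is $NT\,\tau(f,P)$, counted in particle propagations.

### 2.2 Damped index-coupled resampling

The scheme has one tuning parameter, $\delta\in(0,1]$.

> **Algorithm 1.** Given $\theta$, $\xi$ and $\tilde\theta$, set $h=\min(1,|\theta-\tilde\theta|)$ and $\tilde x_0^k=x_\star$. For $t\in1:T$:
>
> 1. Using the particles and weights at time $t-1$, compute
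> $$d^i=|x^i-\tilde x^i|,\qquad \zeta=h+\frac1N\sum_id^i,\qquad \nu^i=\min(w^i,\tilde w^i)\,e^{-\delta(d^i+\zeta)}.$$
> 2. Independently for each $k$, with $i=a_t^k$, *keep* the pair with probability $\nu^i/w^i$: set $\tilde z_t^k=z_t^k$. Otherwise *refresh* it: draw $\tilde a_t^k$ with probabilities proportional to $\tilde w-\nu$, and draw $\tilde U_t^k\sim\varphi$.
> 3. Propagate and weight the new particles using $\tilde\theta$.

Put $\alpha=\sum_i\nu^i$. Under the joint law, the $N$ pairs $(z_t^k,\tilde z_t^k)$ are independent given the past. With probability $\alpha$, the two members are equal and have law $(\nu/\alpha)\otimes\varphi$. Otherwise they are independent, with laws $\frac{w-\nu}{1-\alpha}\otimes\varphi$ and $\frac{\tilde w-\nu}{1-\alpha}\otimes\varphi$. This description is symmetric and has marginals $p_t$ and $\tilde p_t$, so Algorithm 1 defines a coupling. Its cost is of order $NT$.

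For $\delta=0$, the ancestors follow the index-coupled scheme. Damping makes the two filters slightly less correlated. In exchange, every pair is refreshed with a probability at least proportional to its discrepancy, which is the property that the proof uses. A second difference from Jacob et al. (2016) is that the variables $U_t^k$ are redrawn for refreshed pairs only, instead of all receiving an auto-regressive update.

### 2.3 Existing approaches

Correlated pseudo-marginal methods were developed by Deligiannidis et al. (2018) and Dahlin et al. (2015). For independent latent variables, Deligiannidis et al. prove limit theorems and give evidence that $N$ should be of order $\sqrt T$. For particle filters with Hilbert sorting, they report experiments suggesting $N$ of order $T^{d_x/(d_x+1)}$. Redrawing a subset of the auxiliary variables is the idea of the block sampler of Tran et al. (2016).

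Index-coupled resampling was used by Chopin and Singh (2015). Sen et al. (2018) observe that paired particles decouple over long horizons. The variance bound of Jasra and Yu (2020) for this scheme grows exponentially in time. Their time-uniform bounds concern other schemes, which need transition densities or a scalar state. When transition densities are available, conditional particle filters offer another route to scalable inference (Yıldırım et al., 2018). Those algorithms are outside the class considered here.

We borrow several tools:

- The sequential description of $\bar m_\theta$ is that of the twisted particle filter (Whiteley and Lee, 2014).
- Comparing Dirichlet forms is standard for pseudo-marginal chains (Andrieu and Vihola, 2015).
- Concave transforms of a distance are a familiar way of obtaining contraction (Eberle, 2016).
- The lower bound starts from the observation of Caracciolo et al. (1994) that a Metropolis step changes the energy by a bounded amount in mean square.

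## 3 Theoretical properties

### 3.1 Comparison with the exact-likelihood algorithm

**Assumption 1.** The sets $\mathbb X$ and $\Theta$ are convex, and $\mathbb X$ has diameter at most one in some norm. There are $\rho<1$ and $L\ge1$ such that, for all $t$ and $u$:

- the maps $(x,\theta)\mapsto F_t(x,u,\theta)\in\mathbb X$ and $(x,\theta)\mapsto\log g_t(x,\theta)$ have continuous first and second derivatives, bounded by $L$ in operator norm;
- $\|\partial_xF_t\|\le\rho$.

Contraction is the mechanism that Jacob et al. (2016, Section 2.4) invoke to motivate index coupling. We do not assume that transition densities exist, or that $L$ is small. For instance, a contracting auto-regression with bounded innovations, observed in Student or logistic noise, satisfies the assumption for every data sequence.

**Theorem 3.1.** *Under Assumption 1 there is $\delta_0=\delta_0(\rho,L)>0$ with the following property. For each $\delta\in(0,\delta_0]$, there are constants $C$ and $N_0$, depending only on $(\rho,L,\delta)$, such that the kernel $P$ based on Algorithm 1 satisfies*
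$$\tau(f,P_{\rm ex})\le\tau(f,P)\le e^{C(\sqrt s+s)}\,\tau(f,P_{\rm ex}),\qquad s=\frac{T\ell}N.$$
*This holds for all $T\ge1$ and $N\ge N_0$, every prior, every $f$, and every proposal with $|\tilde\theta-\theta|\le\ell$.*

*For an arbitrary proposal, $\tau(f,P)$ is at most the inefficiency of the exact-likelihood chain in which each acceptance probability is multiplied by $e^{-C(\sqrt s+s)}$, with $s=T|\tilde\theta-\theta|/N$.*

The usual step size is $\ell\asymp T^{-1/2}$. The loss is then bounded for $N\asymp\sqrt T$, and vanishes as $N/\sqrt T\to\infty$. The dimension enters only through $L$ and $\rho$.

The proof, given in Appendices A–C, does not require the particle system to mix quickly. It constructs an exact coupling of the two equilibrium laws $\bar m_\theta$ and $\bar m_{\tilde\theta}$ that is close, in the chi-square sense, to the moves that the algorithm accepts.

### 3.2 A lower bound for all couplings

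Define
$$\mathcal K_N(\theta)=m_\theta(W\log W),\qquad \Gamma(\theta)=\sum_{t=1}^T\chi^2\big(p(dx_t|y_{1:T},\theta)\,\big\|\,p(dx_t|y_{1:t-1},\theta)\big).$$
The first quantity is the mean of $\log W$ at equilibrium. The second is the classical asymptotic variance of $\sqrt N(W-1)$ (Del Moral, 2004), and is typically of order $T$.

**Theorem 3.2.** *Suppose that Assumption 1 holds.*

1. *For every $N$, every coupling and every proposal,*
$$\tau(f,P)\ge\frac{e^2}8\operatorname{Cov}_\pi(f,\mathcal K_N)^2.$$
2. *There are $C$ and $N_0$, depending only on $(\rho,L)$, such that for all $T$ and all $N\ge N_0$, the function $\mathcal K_N-\Gamma/(2N)$ is Lipschitz on $\Theta$ with constant $CTN^{-3/2}$.*

The proof is in Appendix D. The mechanism is as follows. When $\theta$ crosses the posterior, the equilibrium level of $\log W$ shifts by order $\sqrt T/N$. Under any coupling, $\log W$ moves by reversible steps of order at most one. Following the shift therefore takes order $T/N^2$ iterations.

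### 3.3 The optimal cost

**Assumption 2.** There are constants $c_\pi,C_\pi>0$ and, for each $T$, a standardized function $f$ such that:

- (a) $\mathbb E_\pi|\theta-\mathbb E_\pi\theta|^2\le C_\pi/T$;
- (b) $|\operatorname{Cov}_\pi(f,\Gamma)|\ge c_\pi\sqrt T$;
- (c) for each $\varepsilon\in(0,1]$, the uniform random walk proposal of radius $\varepsilon/\sqrt T$ gives $\tau(f,P_{\rm ex})\le C_\pi\varepsilon^{-2}$.

None of these conditions involves particles. Conditions (a) and (c) describe the usual scaling of a regular posterior and of a random walk on it. When the posterior is approximately normal and $f$ is a suitable coordinate, (b) asks that $\nabla\Gamma/T$ does not vanish where the posterior concentrates. Some such condition is needed. If the law of $W$ did not depend on $\theta$, a coupling with $W=\tilde W$ would reproduce $P_{\rm ex}$.

**Theorem 3.3.** *Under Assumptions 1 and 2, there are $c,C,N_0>0$ such that, for all $T$ and all $N\ge N_0$,*
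$$c\Big(1+\frac T{N^2}\Big)\le\inf_{q,\,Q}\tau(f,P)\le C\Big(1+\frac T{N^2}\Big),$$
*where the infimum is over all proposals and all couplings. The smallest cost of an effective sample over $N\ge N_0$ is of order $T^{3/2}$. This order is attained by Algorithm 1 with $N\asymp\sqrt T$, and by no other order of $N$.*

*Proof.* For the upper bound, take $\varepsilon=\min(1,N/\sqrt T)$ in (c). Then $s\le1$ in Theorem 3.1.

For the lower bound, part 2 of Theorem 3.2 and conditions (a) and (b) give
$$|\operatorname{Cov}_\pi(f,\mathcal K_N)|\ge\frac{c_\pi\sqrt T}{2N}-\frac{C\sqrt{C_\pi T}}{N^{3/2}}\ge\frac{c_\pi\sqrt T}{4N}$$
once $N_0$ is large enough. Apply part 1 and use $\tau\ge1$. The claims on the cost follow from $NT(1+T/N^2)=T^{3/2}(N/\sqrt T+\sqrt T/N)$. ∎

### 3.4 A model with binary observations

The assumptions can be checked by hand in a simple case. Let $\mathbb X=[0,1]$ and $x_t=U_t\sim\text{Bernoulli}(1/2)$, and let $g(y|x,\theta)=(1+\theta xy)/2$ for $y=\pm1$. Take a uniform prior on $(1/4,1/2)$, and generate the data from a value in this interval.

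The posterior is log-concave with curvature of order $T$, and its variance is almost surely of order $1/T$ for large $T$. This gives (a). Condition (c) follows from the usual conductance argument for log-concave targets (Lovász and Simonovits, 1993). With $s_t=\theta/(2+\theta y_t)$, we have $\Gamma=\sum_ts_t^2$ and $\Gamma'\ge T/16$. This gives (b) when $f$ is $\theta$ standardized.

Here the lower bound holds for every $N\ge1$. If $S$ is the average of $N$ independent signs, then $\mathcal K_N'=\sum_ts_t'\,\mathbb E[S\operatorname{artanh}(s_tS)]\ge\Gamma'/(2N)$.

### 3.5 Practical considerations

The results concern stationary chains, and do not bound the burn-in. Appendix D shows that the spectral gap of $P$ is at most $16/(e^2\,\mathbb V_{\bar\pi}(\log W))$. The full chain can thus be slow while averages of $f(\theta)$ are efficient.

A stationary starting point is obtained by running a conditional particle filter around a posterior draw of $(\theta,U_{1:T})$, with the reference placed at uniformly chosen indices (Andrieu et al., 2010). The constants produced by the proofs are too conservative to guide the choice of $\delta$.

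## 4 Discussion

For the models considered here, coupling reduces the cost of an effective sample from order $T^2$ to order $T^{3/2}$. Transport resampling, or any other coupling of the same filters, can improve on Algorithm 1 only by a constant factor. A smaller exponent requires a different likelihood estimator or a different type of update.

Three extensions remain open. The upper bound does not cover the undamped scheme $\delta=0$. Assumption 1 excludes unbounded state spaces. Finally, the proof of part 1 of Theorem 3.2 applies to any unbiased estimator with $\log W\in L^2(\bar\pi)$, but we evaluate $\mathcal K_N$ only for multinomial resampling.

## A The particle filter at equilibrium

Assumption 1 holds throughout the appendices. Fix $\theta\ne\tilde\theta$ and put $h=\min(1,|\theta-\tilde\theta|)$. A tilde marks objects attached to $\tilde\theta$. In Appendices A and B, the positive constants $c,C$ depend only on $(\rho,L)$, uniformly in $\delta\in(0,1]$. In Appendix C they may also depend on $\delta$.

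### A.1 Factorization of the weight

Define the backward functions by $\beta_T=g_T$ and
$$\beta_{t-1}(x)=g_{t-1}(x)\int\beta_t(F_t(x,u,\theta))\,\varphi(du),$$
so that $\beta_0(x_\star)=Z(\theta)$. Let $M_t(x,\cdot)$ be the law of $F_t(x,U,\theta)$ when $U$ has $\varphi$-density proportional to $\beta_t(F_t(x,u,\theta))$. These are the transition kernels of the smoothing distribution. Put $M_{s,t}=M_{s+1}\cdots M_t$, with $M_{t,t}$ the identity.

At step $t$ and for $z=(i,u)$, write $x(z)=F_t(x_{t-1}^i,u,\theta)$. Define
$$b_t(z)=\frac{\beta_t(x(z))}{p_t(\beta_t\circ x)},\qquad B_t=\frac1N\sum_kb_t(z_t^k).$$
Let $\mu_t$ be the probability measure that gives $x_t^k$ a mass $\mu_t^k\propto\beta_t(x_t^k)$.

The recursion gives $p_t(\beta_t\circ x)=\sum_i\beta_{t-1}(x_{t-1}^i)/\sum_ig_{t-1}(x_{t-1}^i)$. By telescoping,
$$W=\prod_{t=1}^TB_t.\tag{1}$$
Each $B_t$ has conditional mean one under $m_\theta$. Hence, under $\bar m_\theta$, the conditional law of $z_t^{1:N}$ given the past is $B_t\,p_t^{\otimes N}$.

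Under $b_tp_t$, the ancestor $i$ has probability $\mu_{t-1}^i$, and $x(z)$ then has law $M_t(x_{t-1}^i,\cdot)$. For a bounded function $f$ on $\mathbb X$, we therefore have
$$\mu_t(f)=\mu_{t-1}(M_tf)+\frac{Y_t(f)}{B_t},\qquad Y_t(f)=\frac1N\sum_kb_t(z_t^k)\{f(x_t^k)-\mu_{t-1}(M_tf)\},\tag{2}$$
where the summands of $Y_t(f)$ are centred under $p_t$.

### A.2 Regularity

From now on, rescale $g_t$ and $\beta_t$ to equal one at $x_\star$, for each parameter value. This leaves $w_t$, $M_t$, $b_t$ and $\mu_t$ unchanged. Set
$$L_1=\frac L{1-\rho},\quad A=\frac{4L_1}{1-\rho},\quad\psi(s)=1-e^{-As},\quad[f]=\sup_{x\ne x'}\frac{|f(x)-f(x')|}{\psi(|x-x'|)}.$$
On $[0,1]$ we have $\psi(1)s\le\psi(s)\le As$. Thus $[f]$ is equivalent to the Lipschitz constant of $f$, and it bounds the oscillation of $f$.

**Lemma A.1.** *There is $\lambda\in(0,1)$, depending only on $(\rho,L)$, such that:*

1. *$1-e^{-2L_1s-A\rho s}\le\lambda\psi(s)$ on $[0,1]$, and $[M_tf]\le\lambda[f]$.*
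2. *For $f\in\{g_t,\beta_t\}$, $|\log f|\le L_1$ and $|\log f(x)-\log\tilde f(x')|\le L_1|x-x'|+Ch$.*
3. *$\|M_{s,t}f-\tilde M_{s,t}f\|_\infty\le C[f]h$.*

*Proof.* Let $l_t$ be the logarithm of $\beta_t$ before rescaling. Let $\mathbb E_x$ denote expectation under the tilted law of $U$ that defines $M_t(x,\cdot)$. Differentiating the recursion gives
$$\partial_xl_{t-1}=\partial_x\log g_{t-1}+\mathbb E_x[\partial_xl_t(F_t)\,\partial_xF_t].$$
By backward induction, $\|\partial_xl_t\|\le L_1$. A second differentiation, which adds a covariance term, gives
$$\|\partial_x^2l_{t-1}\|_\infty\le L+\rho^2\|\partial_x^2l_t\|_\infty+L_1L+L_1^2.$$
Hence $\|\partial_x^2l_t\|\le C$.

*Part 1.* The left side of the first inequality equals $\psi((1+\rho)s/2)$. Its ratio to $\psi(s)$ extends continuously to $[0,1]$ and is everywhere less than one. Let $\lambda$ be the maximum of this ratio.

If $|x-x'|=s$, the ratio of the two tilted densities of $U$ is at least $e^{-2L_1s}$. The two noises can thus be made equal with at least this probability, in which case the new distance is at most $\rho s$. So $|M_tf(x)-M_tf(x')|\le[f](1-e^{-2L_1s-A\rho s})$.

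*Part 2.* Let $\partial_\theta$ be the derivative along a fixed unit direction. Then
$$\partial_\theta l_{t-1}=\partial_\theta\log g_{t-1}+\mathbb E_x[\partial_xl_t(F_t)\,\partial_\theta F_t]+M_t(\partial_\theta l_t).$$
The first term is $L$-Lipschitz in $x$. In the second term, the integrand is bounded and Lipschitz in $x$, and the tilted law is Lipschitz in total variation, all with constant $C$. Hence $[\partial_\theta l_{t-1}]\le C+\lambda[\partial_\theta l_t]$, and so $[\partial_\theta l_t]\le C$.

It follows that $l_t(x)-l_t(x_\star)$ is $C$-Lipschitz in $\theta$. It is also $L_1$-Lipschitz in $x$ and bounded by $L_1$. This proves the claim for $\beta_t$. The claim for $g_t$ is immediate from Assumption 1.

*Part 3.* We have $|F_t(x,u,\theta)-F_t(x,u,\tilde\theta)|\le Lh$. By part 2, the two tilted densities are within a factor $e^{Ch}$ of each other. This gives the bound for one step. For several steps, use part 1 and
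$$M_{s,t}-\tilde M_{s,t}=\sum_{n=s+1}^t\tilde M_{s,n-1}(M_n-\tilde M_n)M_{n,t}.\qquad∎$$

## B Stability of the coupled filters

Let $Q$ be the joint law defined by Algorithm 1, including the indicators of which pairs are kept. Write $\mathbb E_{t-1}$ for expectation under $Q$ given the first $t-1$ steps. Put $d_t^k=|x_t^k-\tilde x_t^k|$ and $\zeta_t=h+N^{-1}\sum_kd_t^k\le2$.

When studying step $t$, we omit the subscript $t-1$, and we write $b$ for $b_t$.

### B.1 One-step estimates

By Lemma A.1, the quantities $b$, $B_t$, $Nw^i$ and $N\mu^i$ lie in $[c,C]$ for both filters. The same lemma gives $|(\mu_t-\tilde\mu_t)(f)|\le C[f]\zeta_t$.

Let $\kappa^i=\nu^i/w^i$, and let
$$\Delta=\Big|\log\sum_ig_{t-1}(x^i)-\log\sum_i\tilde g_{t-1}(\tilde x^i)\Big|\le C\zeta.$$
For $z=(i,u)$,
$$|x(z)-\tilde x(z)|\le\rho d^i+Lh,\qquad\kappa^i\ge\exp(-2L_1d^i-\Delta-\delta\zeta-Ch).\tag{3}$$
Averaging over $i$ gives the first two bounds below:
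$$1-\alpha\le C\zeta,\qquad\mathbb E_{t-1}d_t^k\le C\zeta,\qquad|b(z)-\tilde b(\tilde z)|\le C(|x(z)-\tilde x(\tilde z)|+\zeta).\tag{4}$$
The third holds because, by the second, the denominators of $b$ and $\tilde b$ differ by at most $C\zeta$.

Moreover, $|\mu(M_tf)-\tilde\mu(\tilde M_tf')|\le C[f]\zeta+\|f-f'\|_\infty$ for any bounded $f'$. Thus the $k$-th summand of $Y_t(f)-\tilde Y_t(f')$ is bounded in absolute value by
$$C[f](d_t^k+\zeta)+C\|f-f'\|_\infty.\tag{5}$$

**Lemma B.1.** *Let $Y=N^{-1}\sum_ky^k$, where each $y^k$ is the same function of the past and of the $k$-th pair at step $t$, and $\mathbb E_{t-1}y^k=0$.*

1. *If $|y^k|\le1$, then $\mathbb E_{t-1}[(\zeta_t+\zeta)|Y|]\le CN^{-1/2}\zeta$.*
2. *If $|y^k|\le d_t^k+\zeta$, then $\mathbb E_{t-1}|Y|\le C\min(\zeta,\sqrt{\zeta/N})$.*

*Proof.* For part 1, condition also on the $k$-th pair. The mean of $|Y|$ is then at most $N^{-1}+N^{-1/2}$. Multiply by $d_t^k+2\zeta$, average over $k$, and use (4). For part 2, (4) bounds both $\mathbb E_{t-1}|y^k|$ and $\mathbb E_{t-1}(y^k)^2$ by $C\zeta$. ∎

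### B.2 A drift inequality

**Lemma B.2.** *There are $\delta_0$ and $N_0$, depending only on $(\rho,L)$, with the following property. If $\delta\le\delta_0$ and $N\ge N_0$, there is an adapted process $V_t$ with $V_0=0$ and $0\le V_t\le C\zeta_t$, such that*
$$\mathbb E_{t-1}[B_tV_t]\le V_{t-1}-c\zeta_{t-1}+Ch.$$

*Proof.* Write $\hat{\mathbb E}[\,\cdot\,]=\mathbb E_{t-1}[B_t\,\cdot\,]$, which is expectation under a probability measure. Put $\sigma=(1-\lambda)/4$. The process $V_t$ has three components.

*Step 1: distances within pairs.* Let $D_t=\sum_k\mu_t^k\psi(d_t^k)$. Then $D_t\le1$ and $c\zeta_t\le D_t+h\le C\zeta_t$. We have $B_tD_t=N^{-1}\sum_kb(z_t^k)\psi(d_t^k)$. After weighting by $b$, the ancestor is $i$ with probability $\mu^i$, and the pair is then kept with probability $\kappa^i$. By (3) and Lemma A.1,
$$\hat{\mathbb E}D_t\le\sum_i\mu^i\big(1-\kappa^ie^{-A(\rho d^i+Lh)}\big)\le\lambda D+\Delta+\delta\zeta+Ch.\tag{6}$$

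*Step 2: the normalizing constants.* To control $\Delta$, define
$$S_t=\sum_{n=t}^T\lambda^{-(n-t)/2}\sum_{f\in\{g_n/\beta_n,\;1/\beta_n\}}\big|(\mu_t-\tilde\mu_t)(M_{t,n}f)\big|.$$
For these functions $[M_{t,n}f]\le C\lambda^{n-t}$, so $S_t\le C\zeta_t$. The identity
$$\frac1N\sum_ig_{t-1}(x^i)=\frac{\mu(g_{t-1}/\beta_{t-1})}{\mu(1/\beta_{t-1})},$$
its analogue at $\tilde\theta$, and Lemma A.1 show that $\Delta\le C(S+h)$.

By (2), for any $f$,
$$(\mu_t-\tilde\mu_t)(f)=(\mu-\tilde\mu)(M_tf)+\tilde\mu(M_tf-\tilde M_tf)+\frac{Y_t(f)-\tilde Y_t(f)}{B_t}+\frac{\tilde Y_t(f)(\tilde B_t-B_t)}{B_t\tilde B_t}.$$
The second term is at most $C[f]h$ in absolute value. For the last two terms, use $|\tilde Y_t(f)|\le C[f]$ and part 2 of Lemma B.1, which applies by (4) and (5). Summing over the functions in $S_t$ gives
$$\hat{\mathbb E}S_t\le\sqrt\lambda\,S+C\min(D,\sqrt{D/N})+Ch.\tag{7}$$
Here we replaced $\zeta$ by $D$, using that $s\mapsto\min(s,\sqrt{s/N})$ is increasing, concave and zero at zero.

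*Step 3: extinction of small discrepancies.* The fluctuation term in (7) is not small relative to $D$ when $ND$ is bounded. In that regime, however, the event $E$ that all $N$ pairs are kept has probability bounded below, provided $Nh$ is also bounded.

Under $\hat{\mathbb E}$, the event $E$ has probability $\alpha^{N-1}\hat\alpha$, where $\hat\alpha=\sum_i\mu^i\kappa^i$. By (3) and Jensen's inequality, $\alpha$ and $\hat\alpha$ are both at least $e^{-C_1(D+h)}$. Since $\psi(\rho s)\le\lambda\psi(s)$,
$$\hat{\mathbb E}[D_t|E]\le\hat\alpha^{-1}\sum_i\mu^i\psi(\rho d^i+Lh)\le\lambda D+C_2D^2+Ch.$$

Put $A_1=C_1/\sigma$ and $H(s)=(1-e^{-A_1Ns})/N$. The function $H$ is increasing, $A_1$-Lipschitz and at most $1/N$. Bound $\hat{\mathbb E}e^{-A_1ND_t}$ from below by restricting to $E$ and applying Jensen's inequality. This gives
$$\hat{\mathbb E}H(D_t)\le H\big((1-3\sigma+C_2D)D+Ch\big).$$
We use this bound when $C_2D\le\sigma$. Otherwise we use $H\le1/N\le C_2D/(\sigma N)$. In both cases,
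$$\hat{\mathbb E}H(D_t)\le H((1-2\sigma)D)+CD/N+Ch.\tag{8}$$

*Step 4: combination.* By (6) and the bound on $\Delta$,
$$\hat{\mathbb E}D_t\le(1-4\sigma+C_3\delta)D+C_3S+Ch.$$
Choose $\delta_0=\min(1,\sigma/C_3)$ and $A_2=C_3/(1-\sqrt\lambda)$. Together with (7), this gives
$$\hat{\mathbb E}[D_t+A_2S_t]\le(1-3\sigma)D+A_2S+C_4\min(D,\sqrt{D/N})+Ch.$$

Let $n_\star=(C_4/\sigma)^2$. If $ND>n_\star$, the term containing $C_4$ is at most $\sigma D$. If $ND\le n_\star$, then $H'\ge A_1e^{-A_1n_\star}$ on $[0,D]$. The same term is then at most $A_3\{H(D)-H((1-2\sigma)D)\}$, where $A_3=C_4e^{A_1n_\star}/(2\sigma A_1)$.

Set $V_t=D_t+A_2S_t+A_3H(D_t)$. By (8),
$$\hat{\mathbb E}V_t\le V_{t-1}-2\sigma D+CD/N+Ch.$$
Choose $N_0$ with $C/N_0\le\sigma$, and use $D\ge c\zeta-h$. Finally, $V_0=0$ because both filters start at $x_\star$. ∎

## C Proof of Theorem 3.1

### C.1 Coupling the equilibrium laws

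**Lemma C.1.** *Fix $\delta\in(0,\delta_0]$. For $N\ge N_0(\rho,L,\delta)$ there is a random variable $\Lambda\ge0$ such that $\Pi=\Lambda Q$ has marginals $\bar m_\theta$ and $\bar m_{\tilde\theta}$, and*
$$\sum_{t=0}^{T-1}\mathbb E_\Pi\zeta_t\le CTh,\qquad\max\Big(\mathbb E_Q\frac{\Lambda^2}W,\ \mathbb E_Q\frac{\Lambda^2}{\tilde W}\Big)\le e^{CTh/N}.$$

*Proof.* At step $t$ and for $z=(i,u)$, define
$$\varrho(z)=b(z)+\frac{\nu^i}{w^i-\nu^i}\,(b(z)-\tilde b(z))_+,$$
and define $\tilde\varrho$ symmetrically. Damping gives $\nu^i/(w^i-\nu^i)\le1/\{\delta(d^i+\zeta)\}$. By (3) and (4), $|b(z)-\tilde b(z)|\le C(d^i+\zeta)$. Hence $\varrho$ and $\tilde\varrho$ lie in $[c,C]$.

Under their respective residual laws, $\varrho$ and $\tilde\varrho$ have the same mean,
$$\bar\varrho=\frac1{1-\alpha}\Big(1-\sum_i\nu^i\int\min(b,\tilde b)(i,u)\,\varphi(du)\Big).$$
Give a pair $(z,\tilde z)$ the weight
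$$r=\begin{cases}\min(b(z),\tilde b(z))&\text{if it is kept,}\\ \varrho(z)\tilde\varrho(\tilde z)/\bar\varrho&\text{if it is refreshed.}\end{cases}$$
Then $0\le r\le C$, and
$$\mathbb E_{t-1}[r|z]=\kappa^i\min(b,\tilde b)(z)+(1-\kappa^i)\varrho(z)=b(z).$$
Likewise $\mathbb E_{t-1}[r|\tilde z]=\tilde b(\tilde z)$.

Let $R_t$ be the average of the $N$ pair weights, and put $\Lambda=\prod_tR_t$. Each $R_t$ has conditional mean one, so $\Pi$ is a probability measure. Under $\Pi$, the law of $z_t^{1:N}$ given the joint past is $B_t\,p_t^{\otimes N}$, which depends only on the first filter. By (1), the first marginal of $\Pi$ is $\bar m_\theta$. The second is $\bar m_{\tilde\theta}$ by symmetry.

The difference $R_t-B_t$ is an average of bounded centred variables. For $R^*\in\{R_t,R_t^2/B_t\}$ we have $|R^*-B_t|\le C|R_t-B_t|$. Part 1 of Lemma B.1 therefore gives $|\mathbb E_{t-1}[(R^*-B_t)V_t]|\le CN^{-1/2}\zeta$. After increasing $N_0$, Lemma B.2 yields
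$$\mathbb E_{t-1}[R^*V_t]\le V_{t-1}-c_5\zeta_{t-1}+Ch.\tag{9}$$
Take $R^*=R_t$, take expectations under $\Pi$, and sum over $t$. This proves the first bound.

For the second bound, note that $|r-b|\le C(d^i+\zeta)$ on kept pairs, and that a pair is refreshed with probability at most $C\zeta$. So $\mathbb E_{t-1}(r-b)^2\le C\zeta$, and
$$\mathbb E_{t-1}\frac{R_t^2}{B_t}=1+\mathbb E_{t-1}\frac{(R_t-B_t)^2}{B_t}\le1+\frac{C_5\zeta_{t-1}}N.$$
Put $A_4=C_5/c_5$ and add $A_4/N$ times (9), with $R^*=R_t^2/B_t$. The terms in $\zeta_{t-1}$ cancel, leaving
$$\mathbb E_{t-1}\Big[\frac{R_t^2}{B_t}\Big(1+\frac{A_4V_t}N\Big)\Big]\le\Big(1+\frac{A_4V_{t-1}}N\Big)\Big(1+\frac{Ch}N\Big).$$
Iterating, with $V_T\ge0$ and $V_0=0$, gives $\mathbb E_Q[\Lambda^2/W]\le e^{CTh/N}$. Both $Q$ and $\Lambda$ are symmetric in the two filters, so the same bound holds for $\tilde W$. ∎

### C.2 Comparison of Dirichlet forms

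Put $\eta=e^{CTh/N}-1$ and $W_*=\min(W,\tilde W)$. The variables $\Lambda$, $W$ and $\tilde W$ all have mean one under $Q$. By Lemma C.1, $\mathbb E_Q[(\Lambda-W)^2/W]\le\eta$, and so $\mathbb E_Q|\Lambda-W|\le\sqrt\eta$. The same bounds hold for $\tilde W$. Thus $\mathbb E_QW_*=1-\frac12\mathbb E_Q|W-\tilde W|\ge1-\sqrt\eta$, and
$$\mathbb E_Q\frac{\Lambda^2}{W_*}=\mathbb E_Q\Big[\frac{(\Lambda-W_*)^2}{W_*}+2\Lambda-W_*\Big]\le1+\sqrt\eta+2\eta\le\chi(\theta,\tilde\theta).\tag{10}$$
Here $\chi(\theta,\tilde\theta)=e^{C(\sqrt s+s)}$, with $s=T|\theta-\tilde\theta|/N$ and a larger constant $C$.

For a reversible kernel with Dirichlet form $\mathcal E(G)=\langle G,(I-P)G\rangle$, the spectral theorem gives
$$\tau(f,P)=2\sup_{G\in L^2}\{2\langle f,G\rangle-\mathcal E(G)\}.\tag{11}$$
Let $J$ and $\tilde J$ be the densities of $\pi(d\theta)q(d\tilde\theta|\theta)$ and of its transpose, with respect to a symmetric measure on $\Theta^2$. Integrals below are taken against that measure. For any coupling,
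$$\mathcal E(G)=\frac12\int\mathbb E_Q\big[\min(JW,\tilde J\tilde W)\{G(\theta,\xi)-G(\tilde\theta,\tilde\xi)\}^2\big].\tag{12}$$

For $G\in L^2(\bar\pi)$, let $\bar G(\theta)=\bar m_\theta(G(\theta,\cdot))$. The marginals of $\Pi$, the Cauchy–Schwarz inequality and (10) give
$$\begin{aligned}\{\bar G(\theta)-\bar G(\tilde\theta)\}^2&=\big(\mathbb E_Q[\Lambda\{G(\theta,\xi)-G(\tilde\theta,\tilde\xi)\}]\big)^2\\&\le\chi(\theta,\tilde\theta)\,\mathbb E_Q\big[W_*\{G(\theta,\xi)-G(\tilde\theta,\tilde\xi)\}^2\big].\end{aligned}$$
The resulting inequality is trivial when $\theta=\tilde\theta$. Since $\min(JW,\tilde J\tilde W)\ge\min(J,\tilde J)W_*$, we obtain
$$\mathcal E(G)\ge\frac12\int\frac{\min(J,\tilde J)}{\chi(\theta,\tilde\theta)}\{\bar G(\theta)-\bar G(\tilde\theta)\}^2.$$
The right side is the Dirichlet form, at $\bar G$, of the exact-likelihood chain with acceptance probabilities divided by $\chi$. Also $\langle f,G\rangle_{\bar\pi}=\langle f,\bar G\rangle_\pi$. Both upper bounds of the theorem now follow from (11).

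For the inequality $\tau(f,P_{\rm ex})\le\tau(f,P)$, restrict the supremum in (11) to functions of $\theta$, and use
$$\mathbb E_Q\min(JW,\tilde J\tilde W)\le\min(J,\tilde J).\tag{13}$$
This completes the proof. ∎

## D Proof of Theorem 3.2

### D.1 Proof of part 1

Here $Q$ is an arbitrary coupling. By (1), $\log W$ is bounded, so it belongs to $L^2(\bar\pi)$. For $a,a'>0$,
$$\min(a,a')\log^2(a/a')\le4e^{-2}(a+a'),$$
because $s^2e^{-s}\le4e^{-2}$ for $s\ge0$. Write $\log(W/\tilde W)=\log(JW/\tilde J\tilde W)-\log(J/\tilde J)$. By (12) and (13),
$$\mathcal E(\log W)\le\int\mathbb E_Q\Big[\min(JW,\tilde J\tilde W)\log^2\frac{JW}{\tilde J\tilde W}\Big]+\int\min(J,\tilde J)\log^2\frac J{\tilde J}\le\frac{16}{e^2}.$$
This gives the bound on the spectral gap quoted in Section 3.5. Moreover, $\langle f,\log W\rangle_{\bar\pi}=\operatorname{Cov}_\pi(f,\mathcal K_N)$. Optimizing (11) over multiples of $\log W$ proves part 1. ∎

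### D.2 Proof of part 2

The statement does not involve a coupling. To prove it, we use Algorithm 1 with $\delta=\delta_0$, and the law $\Pi$ of Lemma C.1.

Define $\omega$ by $B\log B=(B-1)+(B-1)^2/2+\omega(B)$. Let $v_t$ be the variance of $b_t$ under $p_t$. By (1),
$$\mathcal K_N(\theta)=\sum_{t=1}^T\mathbb E_\Pi\Big[\frac{v_t}{2N}+\mathbb E_{t-1}\omega(B_t)\Big],\tag{14}$$
and the same identity holds at $\tilde\theta$. We compare the two identities term by term.

*The remainder.* Let $B^\epsilon=\epsilon B_t+(1-\epsilon)\tilde B_t$. By exchangeability,
$$\mathbb E_{t-1}[\omega(B_t)-\omega(\tilde B_t)]=\int_0^1\mathbb E_{t-1}\big[\{b(z_t^1)-\tilde b(\tilde z_t^1)\}\,\omega'(B^\epsilon)\big]\,d\epsilon.$$
Let $B^\epsilon_\circ$ be the average $B^\epsilon$ with its first summand replaced by one. It is independent of the first pair, and $b(z_t^1)-\tilde b(\tilde z_t^1)$ is centred. We may therefore subtract $\omega'(B^\epsilon_\circ)$ from $\omega'(B^\epsilon)$ in the integrand.

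Since $\omega''(B)=1/B-1$,
$$|\omega'(B^\epsilon)-\omega'(B^\epsilon_\circ)|\le\frac CN\Big(|B^\epsilon_\circ-1|+\frac1N\Big).$$
By independence and (4),
$$|\mathbb E_{t-1}[\omega(B_t)-\omega(\tilde B_t)]|\le CN^{-3/2}\zeta_{t-1}.\tag{15}$$

*The variance term.* Fix $t$. For $s<t$, put $f_s^1=M_{s,t}\beta_t$ and $f_s^2=M_{s,t}(1/\beta_t)$. Under $b_tp_t$, the new state has law $\mu_{t-1}M_t$. Hence
$$1+v_t=\mu_{t-1}(f_{t-1}^1)\,\mu_{t-1}(f_{t-1}^2).$$
The smoothing marginal $M_{0,t}(x_\star,\cdot)$ has density proportional to $\beta_t$ with respect to the predictive law. So the $t$-th term $\gamma_t$ of $\Gamma$ satisfies
$$1+\gamma_t=\mu_0(f_0^1)\,\mu_0(f_0^2).$$

By (2), the processes $s\mapsto\mu_s(f_s^j)$, $j=1,2$, are martingales under $\bar m_\theta$. Their increments are $Y^j/B_s$, where $Y^j=Y_s(f_s^j)$. Therefore
$$\mathbb E_\Pi v_t=\gamma_t+\sum_{s=1}^{t-1}\mathbb E_\Pi c_{s,t},\qquad c_{s,t}=\mathbb E_{s-1}\frac{Y^1Y^2}{B_s}.\tag{16}$$

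Lemma A.1 gives $\|f_s^j-\tilde f_s^j\|_\infty\le Ch$. By (4) and (5), both $|Y^j-\tilde Y^j|$ and $|B_s-\tilde B_s|$ are at most $C(\zeta_s+\zeta_{s-1})$. Consequently
$$\Big|\frac{Y^1Y^2}{B_s}-\frac{\tilde Y^1\tilde Y^2}{\tilde B_s}\Big|\le C(\zeta_s+\zeta_{s-1})\big(|Y^2|+|\tilde Y^1|\big).$$
The summands of $Y^2$ and $\tilde Y^1$ are centred and bounded by $C\lambda^{t-s}$. Part 1 of Lemma B.1 gives
$$|c_{s,t}-\tilde c_{s,t}|\le C\lambda^{t-s}N^{-1/2}\zeta_{s-1}.\tag{17}$$

Combining (14)–(17) with the first bound of Lemma C.1,
$$\Big|\mathcal K_N(\theta)-\mathcal K_N(\tilde\theta)-\frac{\Gamma(\theta)-\Gamma(\tilde\theta)}{2N}\Big|\le\frac C{N^{3/2}}\sum_{t=0}^{T-1}\mathbb E_\Pi\zeta_t\le\frac{CT|\theta-\tilde\theta|}{N^{3/2}}.\qquad∎$$
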